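# Identifying Latent-State Diffusions from a Single Cross-Section of Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactuals in dynamic discrete choice models depend on how agents expect latent market conditions to evolve. Sensitivity analysis bounds this dependence, and we give conditions under which the bounds reduce to a point. The model is a continuous-time logit model with a terminal or renewal action, in which the agents in a market share their beliefs and a bounded payoff shock. The data are choice probabilities, by individual state, across markets at one date. Suppose they can be generated by a nondegenerate $d$-dimensional diffusion whose state they reveal. Under two rank conditions, the discount factor, normalized payoffs, perceived dynamics and counterfactuals are point identified. The alternatives are all beliefs under which choice probabilities follow an Itô process that spends no time in null sets of the cross-sectional distribution. They need not be Markov, stationary or rational. We verify the rank conditions with $(d+1)(d+2)/2+1$ suitable individual states in two cases. If the payoff shocks are the state, they hold for payoffs in general position and all but countably many discount factors. In a stopping model with hidden factors on a compact state space, all the conditions hold for a uniformly dense set of payoff functions. If beliefs may contain jumps, the discount factor is not identified.

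## 1 Introduction

A dynamic structural model needs a law of motion for the variables that agents see and the econometrician does not. Applied work usually picks an AR(1) process, assumes that agents know it, and fixes the discount factor. Chen (2025) asks how much the conclusions change if the law of motion is wrong. He holds the distribution of the latent state fixed, varies its transition kernel over a Kullback–Leibler (KL) ball, and finds that bounds on welfare can be wide.

This paper asks when the data determine the law of motion, so that no radius has to be chosen. We study shocks common to a market, as in both of Chen's applications. Each market then supplies a vector of conditional choice probabilities (CCPs), with entries for every individual state. Chen's moment conditions match averages of these entries. We use their joint distribution across markets, at a single date.

One date contains no transitions, but it contains agents' forecasts. If the latent state has dimension $d$, the CCP vectors lie on a $d$-dimensional surface. The Bellman equation gives the rate at which agents expect certain contrasts of log-odds to change. If agents expect continuous motion, Itô's formula writes the same rate as a combination of the first and second derivatives of the surface. The coefficients are the perceived drift and covariance.

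There are only $d(d+3)/2$ such coefficients at each point, although the set of latent states is a continuum. Enough individual states therefore determine them, whatever else agents know. One further equation restricts preferences.

Theorem 1 turns this count into a global identification result. It assumes that the CCPs reveal the state of a reference diffusion and that two rank conditions hold. Every alternative belief of Itô type that matches the cross-section, and respects its null sets, then has the same preferences, dynamics and counterfactuals. If alternatives must also be at finite KL distance from the reference, only first derivatives are needed.

The rank conditions concern the solution of a nonlinear Bellman equation, and most of the work lies in verifying them.

- Theorem 2 treats models in which the payoff shocks are the latent state. It gives an explicit condition on payoffs and transitions that works for all but countably many discount factors. In a stopping model with a scalar shock, four groups of agents with distinct tastes suffice.
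- Theorem 3 treats a stopping model whose latent state lies on a compact manifold of any dimension. The state may include news and volatility factors that do not enter payoffs. For a uniformly dense set of payoff functions, finitely many groups reveal this state and identify its dynamics.

We also establish limits. In the stopping model the number of groups is minimal up to one, and allowing jumps destroys identification of the discount factor. In discrete time we obtain a bound, involving third moments of the state's increments, rather than point identification. All results concern population CCPs.

### 1.1 Related Literature

*Identification and estimation.* Hu and Shum (2012) identify Markov latent dynamics from four or five periods of data. They allow individual-level latent states, which we do not. Kalouptsidi, Scott and Souza-Rodrigues (2021) build on Hotz and Miller (1993) to estimate payoffs without modeling market-level shocks, using panel data, instruments and rational expectations. Lemma 1 is their Euler equation in the continuous-time setting of Arcidiacono et al. (2016). We use it to recover the dynamics that their method leaves unspecified.

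*Beliefs and discounting.* Choices do not in general determine discounting (Magnac and Thesmar, 2002) or separate expectations from preferences (Manski, 2004). The closest positive result is An, Hu and Xiao (2021), who identify subjective transition probabilities for finitely many observed states, given the discount factor. Abbring and Daljord (2020) and Liu and Lin (2026) study the discount factor given the transitions. To our knowledge, no earlier result identifies both from one date when the state is latent and continuous.

*Sensitivity analysis and robustness.* Christensen and Connault (2023) perturb the distribution of shocks, and Chen (2025) perturbs their serial dependence. Chen, Hansen and Hansen (2020) bound investor beliefs within a divergence ball. Our perturbation sets are continuous-time counterparts of the one in Chen (2025).

*Methods.* That a finite-dimensional family of prices restricts the diffusion driving it is known from term-structure theory (Björk and Christensen, 1999; Filipović, 2001). Cuoco and Zapatero (2000) study the recovery of beliefs and preferences from asset prices. Our second-order spanning condition is the freeness condition of Nash (1956). Proving spanning by analyticity follows Anderson and Raimondo (2008), and the countability argument in Theorem 2 is that of Kramkov and Pulido (2019). Theorem 3 combines Whitney's embedding theorem with relaxed controls (Warga, 1972).

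**Outline:** Section 2 presents the model and the identification theorem. Section 3 gives primitive conditions. Section 4 discusses the limits of the result. Section 5 gives explicit formulas, and Section 6 concludes. Proofs are in Appendix A.

**Notation:** We write $\mathbf 1$ for a vector of ones, $e_x$ for a unit vector, and $\partial^\alpha$ for a partial derivative of order $|\alpha|$. On a manifold, derivatives and Lebesgue measure refer to local coordinates. An embedding is an immersion that is a homeomorphism onto its image. An Itô process is a continuous semimartingale whose drift part and quadratic variation are absolutely continuous. A residual set contains a countable intersection of open dense sets.

## 2 Methodology

### 2.1 The Model

Each agent has an observed state $x$ in a finite set $\mathcal X$ and makes decisions at the arrival times of her own Poisson clock. We choose the unit of time so that the clock has rate one. If $\rho>0$ is the discount rate, put $r=1+\rho$. Then $\beta=1/r$ is the expected discount factor between decisions.

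Action $j\in\{0,\dots,J\}$ pays $\pi(x,j)+\xi_t(j)+\varepsilon_j$. The shock $\xi_t$ is common to the market, and the $\varepsilon_j$ are i.i.d. type I extreme value with mean zero. The next individual state is drawn from a known vector $f(x,j)\in\mathbb R_+^{\mathcal X}$ whose entries sum to at most one. Missing mass means exit. Clocks, private shocks and individual transitions are independent of the market.

We fix a base state $x_0$ and impose the usual normalization $\xi_t(0)=\pi(x,0)=\pi(x_0,j)=0$. Thus $\pi\in\mathbb R^m$, where $m=(|\mathcal X|-1)J$.

**Assumption 1.** $f(x,0)=f_0$ for all $x$. Either $f_0=0$, or every $f(x,j)$ sums to one.

Action 0 is terminal in the first case and a renewal action in the second.

**Definition 1.** A *structure* consists of $\beta\in(0,1)$, $\pi\in\mathbb R^m$, a filtered probability space satisfying the usual conditions, and a bounded adapted càdlàg process $\xi$.

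The filtration $(\mathcal I_t)$ is the agents' common information about the market. On $\mathcal I_0$, the probability measure describes the population of markets at the sampling date. Its conditional distributions are the agents' beliefs. We do not assume that markets actually evolve as agents believe.

For a bounded process $\chi$, let
$$(\Lambda_r\chi)_t=\mathbb E\Big[\int_t^\infty e^{-r(u-t)}\chi_u\,du\ \Big|\ \mathcal I_t\Big].$$
The value of waiting for the next decision solves the Bellman equation
$$V=\Lambda_rG(\xi,V),\qquad G_x(\xi,V)=\log\sum_j\exp\big(\pi(x,j)+\xi(j)+f(x,j)\cdot V\big).\tag{1}$$
The right side is a contraction of modulus $\beta$, so there is a unique bounded solution. The CCPs $p_t(j|x)$ have log-odds
$$y_t(x,j):=\log\frac{p_t(j|x)}{p_t(0|x)}=\pi(x,j)+\xi_t(j)+(f(x,j)-f_0)\cdot V_t.\tag{2}$$
The econometrician observes only $\mu$, the distribution of $y_0$ across markets.

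Three known functions of $y$ appear throughout:
$$Y(x,j)=y(x,j)-y(x_0,j),\qquad \ell(x)=-\log p(0|x),\qquad h=C\ell.$$
Here $Y,h\in\mathbb R^m$ are indexed by $x\ne x_0$ and $j\ge1$, and the matrix $C$ has rows $f(x,j)-f(x_0,j)$.

**Lemma 1.** *Suppose Assumption 1 holds. Fix $(\beta,\pi)$ and a filtered probability space. A bounded adapted càdlàg process of log-odds $y$ is generated by some $\xi$ if and only if*
$$Y_t-\int_0^t\big[r(Y_u-\pi)-h_u\big]\,du\quad\text{is a martingale.}\tag{3}$$
*In that case $\xi$ is unique.*

### 2.2 Examples

**Example 1 (Stopping with Permanent Groups).** Let $J=1$, $f_0=0$ and $f(x,1)=e_x$. Write $\pi_x=\pi(x,1)$. This is a durable-goods model in which action 0 is to buy, action 1 is to wait, and $x$ is an observed consumer group. A bounded shock $\omega_t$ to the value of buying, like the inclusive value in Chen's car application, is covered. Subtracting $\Lambda_r\omega$ from all values gives (1) with $\xi=\Lambda_r\omega-\omega$.

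**Example 2 (Labor Supply).** Let $x\in\{1,\dots,K\}$ count a driver's trips, and let action 0 end the shift. Put $f(x,1)=e_{x+1}$ for $x<K$, $f(K,1)=0$ and $x_0=K$. This is a time-homogeneous version of Chen's taxi model.

### 2.3 Definition of Perturbation Sets

We start from a reference structure with preferences $(\beta_0,\pi_0)$ that generates $\mu$.

**Assumption 2.** In the reference structure:

(i) Information is generated by a diffusion $z_t$ on $\mathcal Z$, an open subset of $\mathbb R^d$ or a compact smooth $d$-manifold without boundary. Its generator $L_0=b_0\cdot\nabla+\frac12a_0:\nabla^2$ has continuous coefficients, with $a_0$ positive definite. From every starting point it stays in $\mathcal Z$ forever.

(ii) The distribution $\nu_0$ of $z_0$ is equivalent to Lebesgue measure on $\mathcal Z$.

(iii) $\xi_t=g(z_t)$ for a bounded continuous $g$, and the resulting log-odds function $z\mapsto y(z)$ is a $C^2$ embedding.

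Part (iii) says that the CCPs reveal the state. It plays the role of the invertibility assumptions in Chen's applications.

**Definition 2.** The set $\mathcal F_2$ consists of all structures such that:

(a) $y_0$ has distribution $\mu$;

(b) for each Borel set $A$ with $\mu(A)=0$, almost surely $y_t\notin A$ for almost every $t$;

(c) $y$ is an Itô process.

The set $\mathcal F_1$ consists of the structures in $\mathcal F_2$ under which, for every $T$, the law of $(y_t)_{t\le T}$ has finite KL divergence from its reference law.

Stationarity of $y$ implies (b). The set $\mathcal F_1$ allows every finite radius, and $\mathcal F_2$ drops the KL constraint, as in global sensitivity analysis. Both allow arbitrary preferences, history dependence and additional information. In $\mathcal F_2$, perceived volatility is also unrestricted.

### 2.4 Identification

For $k\in\{1,2\}$, define
$$T_k(z)=\operatorname{span}\{\partial^\alpha Y(z):1\le|\alpha|\le k\},\qquad D_1=d,\qquad D_2=\frac{d(d+3)}2.$$
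Let $\mathcal Z_k$ be the open set on which $\dim T_k(z)=D_k$. The two rank conditions are:

- $(S_k)$ $\nu_0(\mathcal Z_k)=1$.
- $(P_k)$ If $(s,v)\in\mathbb R\times\mathbb R^m$ and $sY(z)+v\in T_k(z)$ for all $z\in\mathcal Z_k$, then $(s,v)=0$.

Neither depends on the coordinates $z$. They are properties of the surface that carries $\mu$.

A *counterfactual* adds a bounded Borel transfer $\tau(t,x,j,y_t)$ to payoffs, where $y_t$ is the baseline log-odds vector. It may also replace $\beta$ and $f$. It leaves $\xi$ and beliefs unchanged.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $k\in\{1,2\}$. For every structure in $\mathcal F_k$, the following holds:*

*(i) (Preferences) Under $(P_k)$, $(\beta,\pi)=(\beta_0,\pi_0)$.*

*(ii) (Dynamics) Suppose $(S_k)$ holds and $(\beta,\pi)=(\beta_0,\pi_0)$. Then $y_t\in y(\mathcal Z)$ for all $t$. The process $z_t=y^{-1}(y_t)$ is Markov with respect to the agents' filtration, its generator is $L_0$, and $\xi_t=g(z_t)$.*

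*(iii) (Counterfactuals) Under the conditions of (ii), the values and CCPs in every counterfactual are the same functions of $(t,y_t)$ as in the reference structure.*

Under $(S_k)$ and $(P_k)$, the upper and lower bounds over $\mathcal F_k$ on counterfactual welfare or choice probabilities therefore coincide. Part (ii) also shows that agents' other information cannot help them forecast the state. The Markov property of the alternative is a conclusion of the theorem.

## 3 Primitive Conditions

### 3.1 Payoff Shocks as the State

**Assumption 3.** Let $d=J$ and $g(z)=z$. Assume:

(i) $\mathcal Z\subset\mathbb R^J$ is bounded and open, and Assumptions 2(i) and 2(ii) hold with bounded, locally Lipschitz coefficients.

(ii) There is a set $\mathcal X_*$ of $D_k+2$ individual states such that $e_x-e_{x'}$ lies in the row space of $C$ for all $x,x'\in\mathcal X_*$.

(iii) No nonzero polynomial of degree at most $k$ vanishes at $(e^{\pi(x,1)},\dots,e^{\pi(x,J)})$ for $D_k+1$ different states $x\in\mathcal X_*$.

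Part (i) allows nonlinear drift and volatility. The hyperbolic tangent of an Ornstein–Uhlenbeck process is an example. Part (ii) holds for any subset of that size in Example 1, and for any such subset of $\{2,\dots,K\}$ in Example 2. For $J=1$, part (iii) says that the payoffs $\pi(x,1)$, $x\in\mathcal X_*$, are distinct.

**Theorem 2.** *Under Assumptions 1 and 3, the following holds:*

*(i) The function $y$ is $C^2$, and $(S_k)$ and $(P_k)$ hold for all but countably many $\beta\in(0,1)$.*

*(ii) The function $y$ is an embedding for every $\beta$ if $f(x_0,j)=f_0$ for all $j$. The same is true if $J=1$, $f_0=0$ and $\mathcal Z$ is an interval.*

Part (ii) covers both examples. In Example 1 with a scalar shock on an interval, four groups with distinct tastes thus identify the model in $\mathcal F_2$, outside a countable set of discount factors. Three groups do so in $\mathcal F_1$.

### 3.2 Hidden Factors

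Agents may also observe a trend, a volatility factor or advance news. The payoff shock is then not Markov by itself. It is not evident that the CCPs even reveal the state.

**Theorem 3.** *Consider Example 1 with any $\beta\in(0,1)$ and at least $(d+1)(d+2)/2+1$ groups with distinct $\pi_x$. Let $\mathcal Z$ be a compact $d$-manifold, and let Assumptions 2(i) and 2(ii) hold with smooth coefficients. Let $\xi_t=g(z_t)$ with $g\in C^2(\mathcal Z)$. Then:*

*(i) There is a set $\mathcal U\subset C^2(\mathcal Z)$, open and dense in the uniform norm, such that $y$ is a $C^2$ embedding for every $g\in\mathcal U$.*

*(ii) There is a residual subset $\mathcal R$ of the Banach space $C^2(\mathcal Z)$ such that $(S_2)$ and $(P_2)$ hold for every $g\in\mathcal R$.*

*Hence all conclusions of Theorem 1 hold in $\mathcal F_2$ for $g\in\mathcal U\cap\mathcal R$. This set is dense in the uniform norm.*

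Only a scalar index of the state enters payoffs. The other $d-1$ coordinates are recovered because different groups put different weights on the future values of that index.

## 4 Interpreting the Results

### 4.1 The Role of Spanning and Continuity

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Suppose $\dim T_k<D_k$ on a nonempty open set, as is the case if $m<D_k$. Then $\mathcal F_k$ contains a structure with preferences $(\beta_0,\pi_0)$ in which some transfer has a different date-0 welfare effect in a positive fraction of markets.*

*(ii) For every $\beta\in(\beta_0,1)$, there is a structure with jumps and discount factor $\beta$ that satisfies (a) and (b) of Definition 2. It is stationary if the reference structure is.*

In Example 1, $m=|\mathcal X|-1$. Part (i) shows that identification in $\mathcal F_k$ requires at least $D_k+1$ groups, while Theorems 2 and 3 use $D_k+2$. Part (ii) reflects a simple equivalence. A patient agent who thinks that market conditions may be reset behaves like a less patient one.

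### 4.2 Discrete Time

In discrete time, the state is a Markov chain with kernel $F$, and $\Lambda_r$ in (1) is replaced by $\beta F$. Let $W_F(z)\in\mathbb R^{\mathcal X}$ be the change in the integrated value $G$ caused by a bounded transfer $\tau(x,j,z)$.

**Proposition 2.** *Suppose Assumption 1 holds and $\mathcal Z\subset\mathbb R^d$ is compact and convex. Let $F_0$ and $F$ both preserve $\nu_0$ and generate the same CCP function with the same $(\beta,\pi)$. Suppose $h$ and $W_{F_0}$ are $C^3$, and the vectors $\partial^\alpha h(z)$, $1\le|\alpha|\le2$, are linearly independent at every $z$. Then*
$$\mathbb E_{\nu_0}\|W_F-W_{F_0}\|_\infty\le\frac{\beta M}{1-\beta}\Big(\mathbb E_F\|z'-z\|^3+\mathbb E_{F_0}\|z'-z\|^3\Big),$$
*where $z\sim\nu_0$, $z'$ is the next state, and $M$ depends only on the reference model and $\tau$.*

The bound needs no KL constraint. Matching the CCP function removes the first- and second-order terms in the increment, and those are the only terms present for a diffusion.

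## 5 Practical Implementation

Under the conditions of Theorem 1 with $k=2$, the model is recovered in three linear steps. Choose any smooth coordinates $z$ on the surface of CCPs. Let $\Pi(z)$ be the orthogonal projection onto $T_2(z)^\perp$.

1. **Preferences.** Solve $\Pi(z)h(z)=r\,\Pi(z)Y(z)-\Pi(z)(r\pi)$, $z\in\mathcal Z_2$, for $(r,r\pi)$. This is a regression with no error term, and $(P_2)$ says that its regressors are not collinear.
2. **Dynamics.** At each $z\in\mathcal Z_2$, solve $L_0Y=r(Y-\pi)-h$ for $b_0(z)$ and $a_0(z)$. Extend to $\mathcal Z$ by continuity.
3. **Shocks.** Recover $g$ from equation (4) in the Appendix.

With a scalar state and four groups, $Y$ is a curve in $\mathbb R^3$, and $\Pi$ projects onto the direction $Y'\times Y''$.

## 6 Conclusion

When a market-level diffusion drives the choices of several groups with common beliefs, one cross-section of their choice probabilities can identify preferences, perceived dynamics and counterfactuals. The number of groups required depends only on the dimension of the state. The result uses exact CCPs and excludes jumps. Estimation from noisy CCPs, which requires smoothing a surface and two of its derivatives, remains open.

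## A Proofs

### A.1 Supporting Lemmas

Let $R_r\varphi(z)=\mathbb E_z\int_0^\infty e^{-rt}\varphi(z_t)\,dt$ be the resolvent of $L_0$. The reference value function is the unique bounded solution of $V=R_rG(g,V)$. We use five standard facts.

**(F1)** A bounded adapted càdlàg process $U$ equals $\Lambda_r\chi$ if and only if $U_t-\int_0^t(rU_u-\chi_u)\,du$ is a martingale. This follows by integrating $e^{-rt}U_t$ by parts.

**(F2)** Consider a generator with continuous coefficients and positive definite covariance. Its martingale problem has a solution up to explosion. The solution is unique in law, also when stopped on leaving a relatively compact open set. If there is no explosion, a solution with respect to any filtration is Markov with respect to that filtration (Stroock and Varadhan, 1979, Chapters 7 and 10; Ethier and Kurtz, 1986, Theorem 4.4.2).

**(F3)** From any starting point, such a diffusion spends no time in a Lebesgue-null set (Krylov, 1980, Section 2.2).

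**(F4)** Suppose the coefficients are also locally Lipschitz. For bounded Borel $\varphi$, the function $u=R_r\varphi$ lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$ and solves $(r-L_0)u=\varphi$. It is $C^2$ where $\varphi$ is locally Hölder. For open sets $O\Subset O'\Subset\mathcal Z$ and $1<p<\infty$,
$$\|u\|_{W^{2,p}(O)}\lesssim\|L_0u\|_{L^p(O')}+\|u\|_{L^p(O')},\qquad \|u\|_{C^{2,1/2}(O)}\lesssim\|L_0u\|_{C^{0,1/2}(O')}+\|u\|_{C^0(O')}.$$
These are the interior regularity results of Gilbarg and Trudinger (2001, Chapters 6 and 9), applied through Dynkin's formula on balls.

**(F5)** Embeddings of a compact $d$-manifold in $\mathbb R^q$ are open in $C^1$. They are dense in $C^2$ if $q\ge2d+1$ (Hirsch, 1976, Chapter 2).

**Lemma 2.** *Suppose the coefficients of $L_0$ are locally Lipschitz. Let $g_\theta=g+\sum_{i=1}^q\theta_ig_i$, where $g$ and the $g_i$ are bounded and locally Lipschitz. Then the solution of $V=R_rG(g_\theta,V)$ is $C^2$. For each $z$ and $|\alpha|\le2$, $\partial^\alpha V(z)$ is real analytic in $(r,\theta)\in(1,\infty)\times\mathbb R^q$.*

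*Proof.* Work in the Banach space of bounded complex Borel functions. The map $(r,\theta,V)\mapsto V-R_rG(g_\theta,V)$ is holomorphic near each real solution. Its derivative in $V$ there is the identity minus an operator of norm at most $1/r$. The implicit function theorem gives a local holomorphic solution.

This solution satisfies $L_0V=rV-G(g_\theta,V)$; for complex $r$, use the resolvent identity. The first estimate in (F4) bounds $V$ in $C^1_{\rm loc}$. The second then bounds it in $C^{2,1/2}_{\rm loc}$, locally uniformly in $(r,\theta)$. The first and second difference quotients of $V$ at $z$ are holomorphic in $(r,\theta)$ and converge locally uniformly. Their limits are therefore holomorphic. ∎

Let $\mathcal X_*$ be as in Assumption 3(ii), and put $N=D_k+2$. For a $C^2$ function $U:\mathcal Z\to\mathbb R^{\mathcal X_*}$, define $n[U](z)$ and $\Gamma[U](z)$ by
$$n[U]\cdot w=\det\big(\mathbf 1,(\partial^\alpha U)_{1\le|\alpha|\le k},w\big)\ \text{ for all }w,\qquad \Gamma[U]=\big(n[U]\cdot U,\ n[U]\big).$$
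The vector $\Gamma[U](z)$ lies in the $N$-dimensional space $\mathbb R\times\mathbf 1^\perp$. Multiplying $U$ by a nonzero scalar, or adding a constant vector, changes $\Gamma[U]$ by an invertible linear map that does not depend on $z$. In $n[V]$ and $\Gamma[V]$, we restrict $V$ to $\mathcal X_*$.

**Lemma 3.** *If $n[V](z)\ne0$, then $z\in\mathcal Z_k$. If $\Gamma[V](z_1),\dots,\Gamma[V](z_N)$ are linearly independent for some points $z_1,\dots,z_N$, then $(P_k)$ holds.*

*Proof.* By (2), $Y=\pi+CV$. Hence there is a linear map $B:\mathbb R^m\to\mathbb R^{\mathcal X_*}/\mathbb R\mathbf 1$ with $B(Y-\pi)=V$ modulo $\mathbf 1$. If $n[V](z)\ne0$, the vectors $B\partial^\alpha Y(z)$ are independent. So $z\in\mathcal Z_k$, and $B$ is injective on $T_k(z)$.

For the second claim, each $n[V](z_i)$ is nonzero, so $z_i\in\mathcal Z_k$. Suppose $sY+v\in T_k$ on $\mathcal Z_k$. Let $c\perp\mathbf 1$ represent $B(s\pi+v)$. Then $sV(z_i)+c$ lies in the span of $\mathbf 1$ and the $\partial^\alpha V(z_i)$, so $(s,c)\cdot\Gamma[V](z_i)=0$ for all $i$. Thus $s=0$ and $Bv=0$. Since $v\in T_k(z_1)$, we get $v=0$. ∎

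### A.2 Proofs in Section 2

**Proof of Lemma 1.** If $V$ solves (1), then (2) gives $G(\xi,V)=\ell+(f_0\cdot V)\mathbf 1$. Hence
$$V=\Lambda_r\big[\ell+(f_0\cdot V)\mathbf 1\big],\qquad \xi(j)=y(x_0,j)-(f(x_0,j)-f_0)\cdot V.\tag{4}$$
The first equation is a contraction in $V$, so $y$ determines $V$ and $\xi$. By Assumption 1, either $f_0=0$ or $C\mathbf 1=0$. Therefore $CV=\Lambda_rh$ and $Y=\pi+\Lambda_rh$. By (F1), this is (3).

Conversely, suppose (3) holds, and define $V$ and $\xi$ by (4). Then $CV=\Lambda_rh=Y-\pi$, which gives (2) for every $(x,j)$. It follows that $G(\xi,V)=\ell+(f_0\cdot V)\mathbf 1$, so $V$ solves (1). ∎

**Proof of Theorem 1.** The submanifold $y(\mathcal Z)$ is closed in some open subset of the space of log-odds. Let $\zeta$ be the first time that $y_t$ leaves this open set. By (a) and continuity, $\zeta>0$. By (b), $y_t\in y(\mathcal Z)$ for almost every $t$, and so for every $t<\zeta$.

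Since $y^{-1}$ extends locally to a $C^2$ map, $z_t=y^{-1}(y_t)$ is an Itô process on $[0,\zeta)$. Let $b_t$ and $a_t$ be its drift and covariance in local coordinates. Comparing Itô's formula with (3) gives
$$b_t\cdot\nabla Y(z_t)+\tfrac12a_t:\nabla^2Y(z_t)=r(Y(z_t)-\pi)-h(z_t)\quad\text{for almost every }t<\zeta.$$
Apply this to the reference structure and let $t\downarrow0$. By continuity and Assumption 2(ii),
$$L_0Y=r_0(Y-\pi_0)-h\quad\text{on }\mathcal Z.\tag{5}$$
Put $s=r-r_0$ and $v=r_0\pi_0-r\pi$. Subtracting, we obtain
$$(b_t-b_0(z_t))\cdot\nabla Y(z_t)+\tfrac12(a_t-a_0(z_t)):\nabla^2Y(z_t)=sY(z_t)+v.\tag{6}$$

If $k=1$, the path law is absolutely continuous with respect to the reference law on each finite horizon. Quadratic variation is a limit in probability of functions of the path, so $a_t=a_0(z_t)$ almost everywhere. For either $k$, (6) therefore gives $sY(z_t)+v\in T_k(z_t)$ for almost every $t<\zeta$.

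(i) The projection onto $T_k(z)^\perp$ is continuous on $\mathcal Z_k$. Letting $t\downarrow0$ shows that $sY(z)+v\in T_k(z)$ for $\nu_0$-almost every $z\in\mathcal Z_k$. By continuity this holds on all of $\mathcal Z_k$. Condition $(P_k)$ gives $(s,v)=0$.

(ii) Now $(s,v)=0$. By $(S_k)$ and (b), $z_t\in\mathcal Z_k$ for almost every $t<\zeta$. So (6) forces $b_t=b_0(z_t)$ and $a_t=a_0(z_t)$.

Exhaust $\mathcal Z$ by relatively compact open sets, with exit times $\zeta_i$. The image under $y$ of a compact set is compact, so $\zeta_i\le\zeta$. By (F2), $\zeta_i$ has the same law as in the reference structure. Hence $\zeta_i\to\infty$ and $\zeta=\infty$. By (F2) again, $z$ is Markov with respect to $(\mathcal I_t)$ with generator $L_0$. The reference value function, evaluated at $z_t$, therefore solves the first equation in (4). The second gives $\xi_t=g(z_t)$.

(iii) Write the counterfactual Bellman equation for bounded Borel functions of $(t,z)$, using $g$ and the transition function of $L_0$. It is a contraction, with a unique fixed point $\tilde V$. By (ii), $\tilde V(t,z_t)$ solves the counterfactual version of (1) in the given structure. That solution is unique, and it determines the counterfactual CCPs. ∎

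### A.3 Proof of Theorem 2

Smoothness follows from Lemma 2. We verify the criterion of Lemma 3 in the static model, pass to large $r$, and then use analyticity.

**Step 1: The static model.** Let $E_x=(e^{\pi(x,j)})_{j=0}^J$, $w=(1,e^{z(1)},\dots,e^{z(J)})$ and $q_x=E_x\cdot w$. Put $\Psi_x(z)=G_x(z,0)=\log q_x$.

Homogeneous forms of degree $k$ in $J+1$ variables make up a space of dimension $D_k+1$. By Assumption 3(iii), evaluation at any $D_k+1$ of the vectors $E_x$, $x\in\mathcal X_*$, is a bijection on this space. Hence these vectors are distinct. Moreover, up to scale there is exactly one nonzero $\gamma$ with
$$\sum_{x\in\mathcal X_*}\gamma_xQ(E_x)=0\quad\text{for every form }Q\text{ of degree }k,\tag{7}$$
and all its entries are nonzero.

The static shares $\sigma_{xj}=E_{xj}w_j/q_x$ sum to one over $j$. They satisfy $\partial_j\Psi_x=\sigma_{xj}$ and $\partial_i\partial_j\Psi_x=\sigma_{xj}1\{i=j\}-\sigma_{xi}\sigma_{xj}$. So $\mathbf 1$ and the derivatives of $\Psi$ of orders $1$ to $k$ span exactly the vectors $(Q(E_x)/q_x^k)_x$. This space has dimension $D_k+1$. Thus $n[\Psi](z)$ is a nonzero multiple of $(\gamma_xq_x^k)_x$ at every $z$.

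We claim that $\{\Gamma[\Psi](z):z\in A\}$ spans $\mathbb R\times\mathbf 1^\perp$ whenever $A$ has positive measure. Suppose $c\perp\mathbf 1$ and
$$\sum_x\gamma_xq_x^k\,(s\log q_x+c_x)=0\quad\text{on }A.$$
By analyticity this holds for all $z\in\mathbb R^J$. Since $\sum_x\gamma_xq_x^k=0$, it extends by scaling to all $w\in(0,\infty)^{J+1}$.

Differentiating $k+1$ times in $w_0$ gives $s\sum_x\gamma_x/q_x=0$. For generic $(w_1,\dots,w_J)$, the terms have distinct poles in $w_0$, so $s=0$. Powers of linear forms span all forms, so $(\gamma_xc_x)_x$ also satisfies (7). Hence $c$ is constant, and therefore zero. This proves the claim.

**Step 2: The limit $r\to\infty$.** Since $|G(z,V)-\Psi|\le\|V\|_\infty$, we have $\|V\|_\infty\le\|\Psi\|_\infty/(r-1)$. By Assumption 3(i), $L_0\Psi$ is bounded and continuous. Dynkin's formula gives $rR_r\Psi=\Psi+R_rL_0\Psi$. Therefore
$$rV-\Psi=R_r\varphi_r,\qquad \varphi_r=L_0\Psi+r\big(G(z,V)-\Psi\big).$$
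The $\varphi_r$ are uniformly bounded for $r\ge2$, so $rV\to\Psi$ uniformly. By Taylor's theorem, $\varphi_r$ then converges uniformly to the bounded continuous function $\varphi=L_0\Psi+\partial_VG(z,0)\Psi$.

Path continuity gives $rR_r\varphi\to\varphi$ pointwise. Hence $L_0(rV-\Psi)=rR_r\varphi_r-\varphi_r$ tends to zero pointwise and boundedly. By (F4), $rV\to\Psi$ in $W^{2,2}_{\rm loc}$. Along some sequence $r\to\infty$, we thus have $\Gamma[rV]\to\Gamma[\Psi]$ on a set $A$ of full measure.

**Step 3: Analytic continuation.** By Step 1, choose $z_1,\dots,z_N\in A$ at which the vectors $\Gamma[\Psi](z_i)$ are independent. The determinant of the $\Gamma[V](z_i)$ is analytic in $r$ by Lemma 2, and not identically zero by Step 2. Lemma 3 gives $(P_k)$ outside a countable set.

Likewise, for $z\in A$, the analytic function $r\mapsto n[V](z)$ is not identically zero. Let $Z_r=\{z:n[V](z)=0\}$. Suppose $\nu_0(Z_r)\ge\epsilon>0$ for infinitely many $r$ in a compact subset of $(1,\infty)$. Then a set of measure at least $\epsilon$ lies in infinitely many of these $Z_r$. For $z\in A$ in this set, the zeros of $r\mapsto n[V](z)$ accumulate, a contradiction. So $\nu_0(Z_r)=0$ for all but countably many $r$, and Lemma 3 gives $(S_k)$.

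**Step 4: Part (ii).** If $f(x_0,j)=f_0$ for all $j$, then $y(x_0,j)=z(j)$ for $j\ge1$.

Now let $J=1$, $f_0=0$, and let $\mathcal Z$ be an interval. Two copies of a scalar diffusion that coalesce on meeting remain ordered. So $R_r$ preserves nondecreasing functions, and value iteration shows that $V$ is nondecreasing. Hence $y(x_0,1)=z+f(x_0,1)\cdot V(z)$ has derivative at least one.

In both cases a subvector of $y$ is an embedding, so $y$ is one. ∎

### A.4 Proof of Theorem 3

Take $k=2$, and let $\mathcal X_*$ consist of $N=D_2+2$ groups with distinct $\pi_x$. The Bellman equations of different groups are uncoupled, so we restrict attention to $\mathcal X_*$. Write $V[g]$ for the solution. By contraction and (F4), $g\mapsto V[g]$ is continuous from the uniform norm to $C^1$, and from $C^2$ to $C^2$.

Let $\psi(u)=\log(1+e^u)$. For given $g$ and $c\in\mathbb R$, put
$$H(c,z,V)=\big(\psi(\pi_x+g(z)+c+V_x)\big)_{x\in\mathcal X_*}.$$
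Fix distinct numbers $c_0,\dots,c_N$. For continuous weights $\lambda_l(z)\ge0$ summing to one, let $V^\lambda$ be the unique bounded solution of the *relaxed equation*
$$V=R_r\sum_{l=0}^N\lambda_l\,H(c_l,\cdot,V).\tag{8}$$

The next two lemmas show that the weights can move all $N$ value functions separately, and that a single oscillating payoff function can imitate them.

**Lemma 4.** *If the numbers $\pi_x+V_x$ are distinct, then the points $H(c_l,z,V)$, $l=0,\dots,N$, are affinely independent in $\mathbb R^N$.*

*Proof.* Let $u_x=\pi_x+g(z)+V_x$. If the claim fails, some combination $\sum_x\gamma_x\psi(u_x+c)$ with $\gamma\ne0$ takes the same value at $N+1$ values of $c$. Its derivative $\sum_x\gamma_x/(1+e^{-u_x}e^{-c})$ then has $N$ zeros. As a rational function of $e^{-c}$, it has a numerator of degree at most $N-1$, so it vanishes identically. Its poles are distinct, so $\gamma=0$, a contradiction. ∎

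**Lemma 5.** *There are smooth functions $c^i:\mathcal Z\to[\min_lc_l,\max_lc_l]$ such that $V[g+c^i]\to V^\lambda$ in $C^1$. If $\lambda_0=1$ near a given finite set, they can be chosen so that the convergence is in $C^2$ near that set.*

*Proof.* Partition $\mathcal Z$ into cells of diameter at most $1/i$. Split each cell into $N+1$ pieces whose volumes are the integrals of the $\lambda_l$ over the cell. Assign the value $c_l$ to the $l$-th piece. Mollify this function with $L^1$ error at most $1/i$ to obtain $c^i$. For every continuous $U$,
$$H(c^i,\cdot,U)\to\sum_l\lambda_lH(c_l,\cdot,U)\quad\text{weak* in }L^\infty.$$

By (F4), the functions $V^i=V[g+c^i]$ are bounded in $W^{2,p}$ with $p>d$, and so are precompact in $C^1$. Let $U$ be a subsequential limit. Along the subsequence, $H(c^i,\cdot,V^i)-H(c^i,\cdot,U)\to0$ uniformly. By (F3), the resolvent kernel is absolutely continuous, so we may pass to the limit in $V^i=R_rH(c^i,\cdot,V^i)$. Thus $U$ solves (8), and $U=V^\lambda$.

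If $\lambda_0=1$ near a finite set, then $c^i=c_0$ on a fixed neighborhood of that set for large $i$. There $V^i$ and $V^\lambda$ solve the same differential equation. The second estimate in (F4) gives convergence in $C^2$. ∎

**Step 1: Part (i).** Fix $x_*\in\mathcal X_*$. Let $\mathcal U$ be the set of $g$ for which $(V_x[g]-V_{x_*}[g])_{x\ne x_*}$ embeds $\mathcal Z$ in $\mathbb R^{N-1}$. These differences are affine functions of $y$, so $y$ is an embedding for $g\in\mathcal U$. By (F5), $\mathcal U$ is open in the uniform norm.

To prove density, fix $g$ and $\epsilon>0$, and take the $c_l$ in $(-\epsilon,\epsilon)$. Let $\bar V$ solve (8) with equal weights. It is $C^2$ by (F4). By value iteration, $\bar V_x$ is nondecreasing in $\pi_x$, so the numbers $\pi_x+\bar V_x(z)$ are distinct at each $z$. By Lemma 4, $(r-L_0)\bar V(z)$ is the barycenter of a nondegenerate simplex with vertices $H(c_l,z,\bar V(z))$.

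We have $N-1=D_2+1\ge2d+1$. By (F5), there is a $C^2$ function $U$, arbitrarily close to $\bar V$ in $C^2$, whose differences form an embedding. By compactness, if $U$ is close enough, then $(r-L_0)U(z)$ has positive and continuous barycentric coordinates $\lambda_l(z)$ with respect to the points $H(c_l,z,U(z))$. Thus $U=V^\lambda$. By Lemma 5 and (F5), $g+c^i\in\mathcal U$ for large $i$, and $\|c^i\|_\infty<\epsilon$.

**Step 2: One nondegenerate payoff function.** Let $z_1,\dots,z_N$ be any distinct points. We construct a smooth $g_*$ for which the vectors $\Gamma[V[g_*]](z_i)$ are independent.

Start from $g=0$ and $c_l=l$. The solution $V^0=V[0]$ is constant, and the numbers $\kappa_x=r-\psi'(\pi_x+V^0_x)$ are positive and distinct. Let $\mathcal D$ be the space of smooth functions that vanish near $\{z_1,\dots,z_N\}$. For $\varphi\in\mathcal D^N$, put $u=(R_{\kappa_x}\varphi_x)_x$. By the *jet* of a function we mean its value and its first two derivatives at all the $z_i$.

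*(a) For $\kappa>0$, the jets of $R_\kappa\varphi$, $\varphi\in\mathcal D$, are exactly the jets that satisfy $(\kappa-L_0)u(z_i)=0$ for all $i$.*

They clearly satisfy these constraints. Let $\Phi$ be a linear functional of jets that vanishes on all of them. The distribution $\Theta=\Phi\circ R_\kappa$ vanishes on $\mathcal D$, so it is a finite combination of derivatives at the $z_i$. Also $\Phi=\Theta\circ(\kappa-L_0)$. If $\Theta$ had order $q\ge1$ at some $z_i$, then $\Phi$ would have order $q+2$ there, because principal symbols multiply. Since $\Phi$ has order at most two, $\Theta$ is a combination of point evaluations. So $\Phi$ is a combination of the constraints, which proves (a).

*(b) Some $\varphi\in\mathcal D^N$ makes the $\Gamma[u](z_i)$ independent.*

By (a), the first and second derivatives of $u$ at each $z_i$ can be chosen freely. The value is then $u(z_i)=\Delta^{-1}L_0u(z_i)$, where $\Delta=\operatorname{diag}(\kappa_x)$.

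Take any nonzero $n\perp\mathbf 1$ and any $w\in n^\perp\setminus\mathbb R\mathbf 1$. The vector $L_0u(z_i)$ is a fixed nontrivial combination of the derivatives. We can therefore choose them so that, with $\mathbf 1$, they form a basis of $n^\perp$, and $L_0u(z_i)=w$. Then $\Gamma[u](z_i)$ is a nonzero multiple of $(n\cdot\Delta^{-1}w,\ n)$.

The $\kappa_x$ are distinct and $n$ has at least two nonzero entries, so $\Delta^{-1}n$ is not parallel to $n$. Hence $n\cdot\Delta^{-1}w$ is not constant in $w$. The attainable values of $\Gamma[u](z_i)$ thus span $\mathbb R\times\mathbf 1^\perp$ for each $i$. Choosing them one point at a time proves (b).

*(c) Passing to a payoff function.*

By Lemma 4, the constant vectors $w_l=H(c_l,\cdot,V^0)-H(0,\cdot,V^0)$, $l=1,\dots,N$, form a basis of $\mathbb R^N$. Write $\varphi=\sum_l\eta_lw_l$ with $\eta_l\in\mathcal D$. Every element of $\mathcal D$ is a difference of two nonnegative elements. So the jets obtained from $\eta\ge0$ form a convex cone with nonempty interior in the space of attainable jets. The determinant of the $\Gamma[u](z_i)$ is a nonzero polynomial on that space. We may therefore take $\eta\ge0$ in (b).

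Set $\lambda_l=\epsilon\eta_l$ for $l\ge1$ and $\lambda_0=1-\epsilon\sum_l\eta_l$. At $\epsilon=0$, the differential form of (8) has the invertible linearization $\operatorname{diag}(\kappa_x-L_0)$. The implicit function theorem in $C^{2,1/2}$ gives $V^\lambda=V^0+\epsilon u+o(\epsilon)$ in $C^2$. By the invariance noted before Lemma 3, the $\Gamma[V^\lambda](z_i)$ are independent for small $\epsilon>0$. Since $\lambda_0=1$ near the $z_i$, Lemma 5 supplies the required $g_*$.

**Step 3: Part (ii).** The set of $g$ for which the $\Gamma[V[g]](z_i)$ are independent is open in $C^2$. On the line through any $g$ and $g_*$, their determinant is analytic by Lemma 2 and not identically zero. So this set is dense. On it, $(P_2)$ holds by Lemma 3.

Let $Z(g)$ be the compact set on which $n[V[g]]=0$. Its measure is upper semicontinuous in $g$, so each set $\{g:\nu_0(Z(g))<1/i\}$ is open. The point $z_1$ in Step 2 was arbitrary. By compactness, there are $g_1,\dots,g_q$ such that no point lies in all the $Z(g_l)$.

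Given $g$, put $g_\theta=g+\sum_l\theta_l(g_l-g)$. For each $z$, the function $\theta\mapsto n[V[g_\theta]](z)$ is analytic and not identically zero, so its zero set is null. By Fubini's theorem, $\nu_0(Z(g_\theta))=0$ for almost every $\theta$. The open sets above are therefore dense, and $(S_2)$ holds on their intersection. This proves (ii).

Finally, each uniform ball meets $\mathcal U$ in a nonempty $C^2$-open set. By Baire's theorem, that set meets $\mathcal R$. ∎

### A.5 Proofs in Section 4

**Proof of Proposition 1.** (i) Inside the given open set, choose a coordinate ball on which $\dim T_k$ is constant. There the linear relations among the $\partial^\alpha Y$ vary continuously. Hence there is a nonzero operator $L_1=\sum_{1\le|\alpha|\le k}c_\alpha(z)\partial^\alpha$, with continuous compactly supported coefficients, such that $L_1Y=0$. Scale it so that $L=L_0+L_1$ has positive definite covariance.

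Let agents believe that $z$ has generator $L$, with $z_0\sim\nu_0$. This process does not explode. It follows the reference dynamics outside a compact set, and infinitely many crossings of a compact neighborhood of that set take infinite time. By (5) and Lemma 1, $y(z_t)$ is generated by a structure with preferences $(\beta_0,\pi_0)$. By (F3), this structure lies in $\mathcal F_2$. If $k=1$, Girsanov's theorem places it in $\mathcal F_1$.

Choose a smooth compactly supported $\varphi$ with $L_1\varphi\not\equiv0$. Let
$$\tau(x,j,z)=(r_0-L_0)\varphi(z)-\varphi(z)\,f(x,j)\cdot\mathbf 1.$$
In either structure, the change in $V$ is a function $U(z_t)$ that solves
$$U_x=\Lambda_{r_0}\log\sum_jp(j|x)\exp\big(\tau(x,j,\cdot)+f(x,j)\cdot U\big).$$
In the reference structure, the solution is $U=\varphi\mathbf 1$.

Suppose $U=\varphi\mathbf 1$ also holds $\nu_0$-almost everywhere in the new structure. By (F3), $\varphi(z_t)=\Lambda_{r_0}[(r_0-L_0)\varphi]_t$ there. But (F1) gives $\varphi(z_t)=\Lambda_{r_0}[(r_0-L)\varphi]_t$. Hence $\Lambda_{r_0}[L_1\varphi]=0$, and (F1) implies $L_1\varphi(z_t)=0$ for almost every $t$. Letting $t\downarrow0$ gives $L_1\varphi\equiv0$, a contradiction.

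(ii) Let $r=1/\beta$ and $\kappa=r_0-r>0$. Let agents believe that $z$ follows $L_0$, except that it is redrawn from $\nu_0$ at Poisson rate $\kappa$. Put $\bar Y=\int Y\,d\nu_0$. By (5), the drift of $Y(z_t)$ is
$$r_0(Y-\pi_0)-h+\kappa(\bar Y-Y)=r(Y-\pi)-h,\qquad \pi=\frac{r_0\pi_0-\kappa\bar Y}{r}.$$
Lemma 1 gives the structure, and (F3) gives condition (b). If $\nu_0$ is invariant for $L_0$, it remains invariant after the resets are added. ∎

**Proof of Proposition 2.** The algebra in Lemma 1 gives $Y=\pi+\beta Fh=\pi+\beta F_0h$. So $Fh=F_0h$.

By the rank condition and compactness, there are uniformly bounded matrices $B(z)$ with $\partial^\alpha W_{F_0}(z)=B(z)\partial^\alpha h(z)$ for $1\le|\alpha|\le2$. Taylor's theorem gives a constant $M$ such that
$$\big\|W_{F_0}(z')-W_{F_0}(z)-B(z)\big(h(z')-h(z)\big)\big\|_\infty\le M\|z'-z\|^3.$$
Integrating in $z'$ against $F$ and $F_0$, and using $Fh=F_0h$, we get
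$$\mathbb E_{\nu_0}\|(F-F_0)W_{F_0}\|_\infty\le M\big(\mathbb E_F\|z'-z\|^3+\mathbb E_{F_0}\|z'-z\|^3\big).$$

The welfare effect solves $W_{F,x}=\log\sum_jp(j|x)\exp\big(\tau+\beta f(x,j)\cdot FW_F\big)$. Since log-sum-exp is 1-Lipschitz, at each $z$ we have
$$\|W_F-W_{F_0}\|_\infty\le\beta F\|W_F-W_{F_0}\|_\infty+\beta\|(F-F_0)W_{F_0}\|_\infty.$$
Integrate against $\nu_0$, use $\nu_0F=\nu_0$, and rearrange. ∎
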